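# A Short Proof of the Lipschitz Property of Approximate Solution Maps under the Minkowski-Difference Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the Lipschitz estimates of Preechasilp and Wangkeeree for approximate minimal and approximate weak minimal solutions of parametric set optimization problems under the $m_2$-order. The feasible sets are convex and bounded, the objective is cone-convex with bounded values, the data are Lipschitz, and the tolerances stay above a positive constant. Both estimates follow from one descent step, with the original constants and without compactness. We also show that the concavity lemma used in the original proof is false, so the new argument closes a gap.

2020 *Mathematics Subject Classification.* 49J53, 49K40, 90C31.

*Key words and phrases.* Set optimization; Minkowski difference; approximate weak solutions; Lipschitz continuity.

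## 1. Introduction

In set optimization the value of a decision is a set, and decisions are compared through an order relation between sets. Karaman et al. [7] defined such relations by means of the Minkowski difference. This paper concerns one of them, the $m_2$-order, and asks how far the approximate solutions can move when the problem is perturbed.

For scalar convex problems, Attouch and Wets [2] showed that $\varepsilon$-optimal solutions depend on the data in a Lipschitz manner. Anh, Nguyen and Tam [1] obtained Hölder estimates for approximate solutions of vector equilibrium problems. Han and Li [6] studied quantitative stability in set optimization with perturbed feasible sets and objectives; we rely on the account of their work in [8]. More recently, Han [5] studied a gap function and the stability of approximate weak solutions for the lower set order.

For the $m_2$-order, the main result of Preechasilp and Wangkeeree [8, Theorem 5.6] gives explicit Lipschitz constants for both approximate solution maps of a convex problem with Lipschitz data. Theirs is the only earlier argument for this result that we know of. It first develops a triangle inequality, Lipschitz bounds and a concavity lemma for a scalarization function. It then varies the three parameters one at a time, each time interpolating with an exact solution. A density lemma finally passes from weak minimal to minimal solutions.

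The present proof differs in three ways.

First, it needs only one lemma beyond the definitions. We move an approximate solution towards a point that improves on it by almost the largest possible amount. One such move handles all three parameters and both solution maps.

Second, it avoids the concavity lemma [8, Lemma 2.2]. Example 3.1 shows that this lemma, and the interpolation based on it, fail even for the identity map on a square.

Third, it proves slightly more. Boundedness replaces compactness, no exact solution is needed, and the bound is sharper.

Several ingredients have precedents. Moving along a segment is the classical device behind convex error bounds [9], and contracting an optimality gap in this way is familiar from the Frank–Wolfe method [3]. The largest possible improvement is the function $\psi$ in the proof of [8, Proposition 2.5], a set-valued form of the merit functions studied in [4, 10]. Absorbing a perturbation into the tolerance, as in Step 1 below, is also done in [8]. The point of our argument is the choice of the far end of the segment, which makes concavity unnecessary.

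Section 2 fixes notation. Section 3 proves the Lipschitz estimates and gives two examples, and Section 4 concludes.

## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces, and let $\mathbb B_X$ be the closed unit ball of $X$. Let $C\subset Y$ be a pointed convex cone containing $0$, not necessarily closed, and fix $e\in\operatorname{int}C$. Then $0\notin\operatorname{int}C$ and $C+\operatorname{int}C\subset\operatorname{int}C$.

For nonempty $A,B\subset Y$, put $A\dot-B:=\{y\in Y: y+B\subset A\}$. The relations $A\preceq_C^{m_2}B$ and $A\prec_C^{m_2}B$ of [7] mean that $A\dot-B$ meets $-C$ and $-\operatorname{int}C$, respectively. Dropping the indices, we have

$$
\begin{aligned}
A\preceq B&\iff B\subset A+c\ \text{ for some } c\in C,\\
A\prec B&\iff B\subset A+c\ \text{ for some } c\in \operatorname{int}C.
\end{aligned}
$$

The following rules are immediate and will be used freely. The relation $\preceq$ is reflexive and transitive, and a chain with one strict link is strict. Both relations are preserved when the same vector is added to both sides. Also, $A+se\prec A+te$ for $s<t$.

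If $A\subset A+c$ and $a\in A$, then $a-nc\in A$ for all $n\in\mathbb N$. Hence

$$A\not\prec A\qquad\text{for every nonempty bounded } A. \tag{2.1}$$

The Lipschitz assumptions in [8] are expressed through

$$I_e^{m_2}(A,B):=\inf\{t\in\mathbb R: A\preceq B+te\},\qquad G_e(A,B):=\max\{I_e^{m_2}(A,B),\,I_e^{m_2}(B,A)\}.$$

We need only this direct consequence of the definition:

$$G_e(A,B)<r\ \Longrightarrow\ A\preceq B+re\ \text{ and }\ B\preceq A+re. \tag{2.2}$$

Let $K\subset X$ be nonempty, and let $F:K\rightrightarrows Y$ have nonempty values.

**Definition 2.1** (see [8]). Let $\varepsilon\ge0$. A point $x\in K$ is

(i) *$\varepsilon$-minimal*, written $x\in E_\varepsilon(F,K)$, if no $y\in K$ with $F(y)\ne F(x)$ satisfies $F(y)+\varepsilon e\preceq F(x)$;

(ii) *weak $\varepsilon$-minimal*, written $x\in E^w_\varepsilon(F,K)$, if no $y\in K$ satisfies $F(y)+\varepsilon e\prec F(x)$.

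If $F$ has bounded values, then $F(y)+\varepsilon e\prec F(x)$ forces $F(y)\neq F(x)$ by (2.1). In that case

$$E_\varepsilon(F,K)\subset E^w_\varepsilon(F,K). \tag{2.3}$$

**Definition 2.2** (see [8]). For convex $K$, the map $F$ is *$m_2$ $C$-convex on $K$* if

$$F\big((1-\lambda)x+\lambda y\big)\preceq(1-\lambda)F(x)+\lambda F(y)\qquad\text{for all } x,y\in K,\ \lambda\in[0,1].$$

**Definition 2.3.** For nonempty $P,Q\subset X$, put $\sigma(P,Q):=\sup_{x\in P}\operatorname{dist}(x,Q)$. The *Hausdorff distance* is $\mathcal H(P,Q):=\max\{\sigma(P,Q),\sigma(Q,P)\}$.

## 3. Lipschitz properties of approximate solution maps

We begin with the descent step. A well-directed step of relative length $\lambda$ reduces the tolerance from $a$ to any number above $(1-\lambda)a$.

**Lemma 3.1.** *Let $F$ have nonempty values and be $m_2$ $C$-convex on a convex set $K$. Let $a\ge0$ and $u\in E^w_a(F,K)$. If $\lambda\in[0,1]$ and $\varepsilon>(1-\lambda)a$, then*

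$$(1-\lambda)u+\lambda y\in E_\varepsilon(F,K)\qquad\text{for some } y\in K.$$

*Proof.* Set

$$m:=\sup\{t\in\mathbb R:\ F(y)+te\preceq F(u)\ \text{ for some } y\in K\}.$$

Taking $y=u$ gives $m\ge0$, and $u\in E_a^w(F,K)$ gives $m\le a$. Thus $m<\varepsilon+\lambda m$, so we can choose $y\in K$, $t\in\mathbb R$ and $c\in C$ with

$$F(u)\subset F(y)+te+c\qquad\text{and}\qquad m<\varepsilon+\lambda t.$$

It follows that

$$F(u)\subset(1-\lambda)F(u)+\lambda F(u)\subset(1-\lambda)F(u)+\lambda F(y)+\lambda te+\lambda c.$$

By convexity, the point $z:=(1-\lambda)u+\lambda y\in K$ therefore satisfies

$$F(z)+\lambda te\ \preceq\ (1-\lambda)F(u)+\lambda F(y)+\lambda te\ \preceq\ F(u).$$

If $F(w)+\varepsilon e\preceq F(z)$ for some $w\in K$, then $F(w)+(\varepsilon+\lambda t)e\preceq F(u)$, which contradicts $m<\varepsilon+\lambda t$. Hence $z\in E_\varepsilon(F,K)$. $\square$

Now let $\Lambda$ and $\Omega$ be subsets of normed spaces, let $K:\Lambda\rightrightarrows X$ and $F:X\times\Omega\rightrightarrows Y$ have nonempty values, and consider

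$$(m_2\text{-PSOP})\qquad \min\nolimits_C F(x,\mu)\quad\text{subject to } x\in K(\kappa).$$

Its approximate solution maps are

$$S(\varepsilon,\kappa,\mu):=E_\varepsilon\big(F(\cdot,\mu),K(\kappa)\big),\qquad S^w(\varepsilon,\kappa,\mu):=E^w_\varepsilon\big(F(\cdot,\mu),K(\kappa)\big).$$

**Theorem 3.1.** *Let $\beta,q,L,M>0$, let $U\subset\Lambda$ be convex, let $V\subset\Omega$, and put $D:=\bigcup_{\kappa\in U}K(\kappa)$. Assume that, for all $\kappa,\kappa'\in U$, $\mu,\mu'\in V$ and $x,x'\in D$:*

*(i) $K(\kappa)$ is convex and bounded;*

*(ii) $F(\cdot,\mu)$ has bounded values and is $m_2$ $C$-convex on $K(\kappa)$;*

*(iii) $K(\kappa')\subset K(\kappa)+q\|\kappa-\kappa'\|\,\mathbb B_X$;*

*(iv) $G_e\big(F(x,\mu),F(x,\mu')\big)\le L\|\mu-\mu'\|$;*

*(v) $G_e\big(F(x,\mu),F(x',\mu)\big)\le M\|x-x'\|$.*

*Let $p_i=(\varepsilon_i,\kappa_i,\mu_i)\in(\beta,\infty)\times U\times V$ for $i=1,2$. Let $\bar\kappa$ be any point of the segment $[\kappa_1,\kappa_2]$, let $\rho\ge\operatorname{diam}K(\bar\kappa)$, and set*

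$$\Delta:=|\varepsilon_1-\varepsilon_2|+2qM\|\kappa_1-\kappa_2\|+2L\|\mu_1-\mu_2\|.$$

*Then, for both $T=S^w$ and $T=S$, the sets $T(p_1)$ and $T(p_2)$ are nonempty and*

$$\mathcal H\big(T(p_1),T(p_2)\big)\le q\|\kappa_1-\kappa_2\|+\frac{\rho\,\Delta}{\beta+\Delta}. \tag{3.4}$$

*In particular,*

$$\mathcal H\big(T(p_1),T(p_2)\big)\le\frac\rho\beta|\varepsilon_1-\varepsilon_2|+\Big(q+\frac{2\rho qM}{\beta}\Big)\|\kappa_1-\kappa_2\|+\frac{2\rho L}{\beta}\|\mu_1-\mu_2\|. \tag{3.5}$$

*Proof.* Write $K_i:=K(\kappa_i)$, $F_i:=F(\cdot,\mu_i)$ and $h:=q\|\kappa_1-\kappa_2\|$.

For $a>M\operatorname{diam}K_i$, assumption (v) and (2.2) give $F_i(u)\preceq F_i(y)+ae$ for all $u,y\in K_i$. Hence $E_a^w(F_i,K_i)=K_i$ by (2.1). Lemma 3.1 with $\lambda=1$, together with (2.3), now gives $\varnothing\ne S(p_i)\subset S^w(p_i)$.

Fix $x\in S^w(p_1)$ and $r>Mh+L\|\mu_1-\mu_2\|$. By (iii), choose $u\in K_2$ with $\|u-x\|\le h$.

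**Step 1.** We show that $u\in E^w_{\varepsilon_1+2r}(F_2,K_2)$. If $v\in K_1$, $w\in K_2$ and $\|v-w\|\le h$, then (iv), (v) and (2.2), applied through the intermediate set $F_1(w)$, give

$$F_1(v)\preceq F_2(w)+re\qquad\text{and}\qquad F_2(w)\preceq F_1(v)+re. \tag{3.6}$$

Suppose that $F_2(w)+(\varepsilon_1+2r)e\prec F_2(u)$ for some $w\in K_2$. By (iii), choose $v\in K_1$ with $\|v-w\|\le h$. Applying (3.6) to the pairs $(v,w)$ and $(x,u)$, we obtain

$$F_1(v)+\varepsilon_1e\ \preceq\ F_2(w)+(\varepsilon_1+r)e\ \prec\ F_2(u)-re\ \preceq\ F_1(x).$$

This contradicts $x\in S^w(p_1)$.

**Step 2.** Put $d:=|\varepsilon_1-\varepsilon_2|+2r>0$ and $\lambda:=d/(\beta+d)$. Since $\beta<\varepsilon_2$,

$$(1-\lambda)(\varepsilon_1+2r)\le\frac{\beta(\varepsilon_2+d)}{\beta+d}<\varepsilon_2.$$

Lemma 3.1 yields $y\in K_2$ such that $z:=(1-\lambda)u+\lambda y\in S(p_2)$. Approximating $x$ and $y$ by points of $K(\bar\kappa)$ through (iii), we get

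$$\|x-y\|\le q\|\kappa_1-\bar\kappa\|+\rho+q\|\bar\kappa-\kappa_2\|=h+\rho.$$

Consequently,

$$\operatorname{dist}\big(x,S(p_2)\big)\le\|x-z\|\le(1-\lambda)h+\lambda(h+\rho)=h+\frac{\rho\, d}{\beta+d}.$$

Let $r\downarrow Mh+L\|\mu_1-\mu_2\|$, so that $d\downarrow\Delta$. As $x\in S^w(p_1)$ was arbitrary and $S\subset T\subset S^w$,

$$\sigma\big(T(p_1),T(p_2)\big)\le\sigma\big(S^w(p_1),S(p_2)\big)\le h+\frac{\rho\,\Delta}{\beta+\Delta}.$$

Exchanging $p_1$ and $p_2$ proves (3.4), and (3.5) follows from $\beta+\Delta\ge\beta$. $\square$

**Remark 3.1.** Take $U$ and $V$ to be the neighbourhoods $U(\kappa_0)$ and $U(\mu_0)$ of [8, Theorem 5.6]. The hypotheses of that theorem imply (i)–(v). In particular, its condition $g(F_\mu,F_{\mu'})\le L\|\mu-\mu'\|$, where $g$ is the supremum of $G_e$ over $x$, gives (iv). Its two conclusions, (5.15) and (5.16), are (3.5) for $T=S^w$ and $T=S$. We have not used compactness or the separate hypothesis that the differences $F(y,\mu)\dot-F(x,\mu)$ are nonempty.

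The statement in [8] puts $\rho=\operatorname{diam}K(\bar\kappa)$ without specifying $\bar\kappa$. Its proof uses $\rho$ as a bound for the diameter of each feasible set that occurs. Theorem 3.1 covers this reading, and even allows the smaller of $\operatorname{diam}K(\kappa_1)$ and $\operatorname{diam}K(\kappa_2)$. Example 3.2 shows that the estimate can fail for a $\bar\kappa$ unrelated to $\kappa_1$ and $\kappa_2$.

The next example explains why the point $y$ in Lemma 3.1 cannot be replaced by an arbitrary exact weak solution.

**Example 3.1.** Let $X=Y=\mathbb R^2$ with the maximum norm, $C=\mathbb R^2_+$, $e=(1,1)$, $K(\kappa)\equiv[0,1]^2$ and $F(x,\mu)=F(x):=\{x\}$. Then

$$I_e^{m_2}\big(F(y),F(x)\big)=\max\{y_1-x_1,\,y_2-x_2\},\qquad G_e\big(F(y),F(x)\big)=\|x-y\|.$$

All hypotheses of Theorem 3.1 and of [8, Theorem 5.6] hold. The function

$$x\mapsto I_e^{m_2}\big(F(0),F(x)\big)=-\min\{x_1,x_2\}$$

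vanishes at $(1,0)$ and $(0,1)$ and equals $-\frac12$ at their midpoint. It is therefore not concave, contrary to [8, Lemma 2.2].

Omitting $\kappa$ and $\mu$, we also have

$$S^w(\varepsilon)=\big\{x\in[0,1]^2:\min\{x_1,x_2\}\le\varepsilon\big\}.$$

Thus $(1,\frac12)\in S^w(\frac12)$ and $(0,1)\in S^w(0)$. For $\beta<\frac14$, Step 1 of the proof of [8, Theorem 5.6] would place their midpoint $(\frac12,\frac34)$ in $S^w(\frac14)$, which is false.

The last example concerns the constant $\rho$.

**Example 3.2.** Let $X=Y=\Lambda=U=\mathbb R$, $C=[0,\infty)$, $e=1$, $K(\kappa)=[0,|\kappa|]$ and $F(x,\mu)=\{x\}$. Assumptions (i)–(v) hold with $q=L=M=1$, and

$$S^w(\varepsilon,\kappa,\mu)=\big[0,\min\{\varepsilon,|\kappa|\}\big].$$

Take $\kappa_1=\kappa_2=1$, $\mu_1=\mu_2$ and $\beta<\varepsilon_2<\varepsilon_1=1$. Then

$$\mathcal H\big(S^w(p_1),S^w(p_2)\big)=1-\varepsilon_2=\Delta.$$

With $\rho=\operatorname{diam}K(1)=1$, the right-hand side of (3.4) tends to $\Delta$ as $\beta\uparrow\varepsilon_2$. Hence $\rho$ cannot be replaced in (3.4) by $\theta\rho$ for any fixed $\theta<1$. The unrelated choice $\bar\kappa=0$ would allow $\rho=0$, and both estimates would fail.

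## 4. Conclusions

For convex problems with bounded feasible sets, bounded objective values and Lipschitz data, both approximate solution maps under the $m_2$-order satisfy the estimates of [8] at tolerances above a positive constant. The proof transfers an approximate solution to the perturbed problem at the cost of a larger tolerance, and then restores the tolerance by one descent step. It needs no concavity of the scalarization, no exact solution and no density argument.

## References

[1] Anh, L. Q.; Nguyen, K. T.; Tam, T. N. On Hölder continuity of approximate solution maps to vector equilibrium problems. *Turkish J. Math.* **41** (2017), no. 6, 1591–1607.

[2] Attouch, H.; Wets, R. J.-B. *Lipschitzian stability of ε-approximate solutions in convex optimization.* IIASA Working Paper WP-87-025, Laxenburg, 1987.

[3] Frank, M.; Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** (1956), 95–110.

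[4] Han, Y. Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781 (2026).

[5] Han, Y. Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. arXiv:2612.31957 (2026).

[6] Han, Y.; Li, S.-J. Stability of the approximate solution sets for set optimization problems with the perturbations of feasible set and objective mapping. *Optimization* **73** (2023), no. 13, 3755–3785.

[7] Karaman, E.; Soyertem, M.; Atasever Güvenç, I.; Tozkan, D.; Küçük, M.; Küçük, Y. Partial order relations on family of sets and scalarizations for set optimization. *Positivity* **22** (2018), no. 3, 783–802.

[8] Preechasilp, P.; Wangkeeree, R. Continuity and Lipschitz properties of approximate weak solution maps via nonlinear scalarization. *Carpathian J. Math.* **43** (2027), no. 1, 69–91.

[9] Robinson, S. M. An application of error bounds for convex programming in a linear space. *SIAM J. Control* **13** (1975), 271–273.

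[10] Tanabe, H.; Fukuda, E. H.; Yamashita, N. New merit functions for multiobjective optimization and their properties. arXiv:2010.09333 (2020).
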